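# A Black-Box Reduction from Weakly Transitive to Uniform Noise for Active Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study active ranking of $n$ items under weak stochastic transitivity, where the comparison probabilities are unknown and may be arbitrarily close to $1/2$. Take any ranking scheme, for any objective, that makes $T$ expected comparisons under uniform constant noise. We show that it can be run as a black box in the general model with $O((T+n)/\varepsilon^2)$ expected comparisons. Its entire output distribution is preserved, up to near-ties at scale $\varepsilon$ and a failure probability that is polynomially small in $n$. Hence every uniform-noise upper bound of at least linear order yields a gap-based bound with no logarithmic loss. Under strong transitivity and the stochastic triangle inequality, it also yields a PAC bound. We further show that no exact conversion that treats each pair separately achieves this overhead.

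## 1. Introduction

Ranking from noisy comparisons has two literatures. The first assumes that every comparison errs with the same constant probability, and its basic tasks were settled by Feige et al. (1994). The second allows unknown probabilities $P_{uv}$ that may be arbitrarily close to $1/2$. It either assumes a gap at the ranks that matter or tolerates small errors, and it has proceeded one task at a time.

Mohajer, Suh and Elmahdy (2017) brought a classical algorithm into the general model. For top-$K$ ranking, they ran tournaments and a heap with every comparison repeated. This costs a factor $\max(\log\log n,\log K)/\Delta_K$, where the squared gap $\Delta_K$ involves only pairs relevant to the top $K$. They left open whether the penalty is fundamental. Two broader questions lie behind theirs: (a) is there a ranking task for which the general model is harder than uniform noise by more than the inverse squared gap? (b) can algorithms be carried over without being redesigned?

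Majority voting answers neither question. A vote of $1/\varepsilon^2$ comparisons repairs a pair with margin $\varepsilon$, but a nearly tied pair still behaves like a fair coin. No total order explains such answers, and an arbitrary algorithm may react by misplacing items that are not tied at all. One can first sort all items approximately, but that costs order $n\log n/\varepsilon^2$ whatever the task.

**Contribution.** We give one reduction for all tasks (Theorem 1). It turns a scheme that makes $T$ expected comparisons under uniform constant noise into one that makes

$$O\left((T+n)/\varepsilon^2\right) \tag{1}$$

expected comparisons on every weakly transitive instance. The two output distributions agree up to near-ties, except with probability $n^{-\lambda}$ for any fixed $\lambda$. For tasks of at least linear cost, and up to this extra error, the answer to (a) is therefore no and the answer to (b) is yes. We also prove that an exact pair-by-pair conversion must lose a factor that grows with the required confidence (Theorem 2).

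The reduction defines a random order close to the true one and never computes it in full. Each item's position is a fixed function of samples that are drawn only on demand. Once these samples are drawn, the position can be rechecked at constant average cost. This lets us show the given scheme exactly uniform noise. An entropy argument then proves that the precision demanded by any scheme is paid for by its own comparisons.

**Related work.** Optimal PAC bounds under strong transitivity and the triangle inequality were found separately for the maximum (Falahatgar et al., 2017), full ranking (Falahatgar et al., 2018) and the top $K$ (Ren et al., 2020). The closest general reductions known to us are the following. Bar-Noy & Naor (1990) run noiseless sorting algorithms on tournaments. Ben-David & Blais (2020) convert between known noise levels for a fixed hidden bit. Neither handles noisy near-ties.

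Several of our tools are borrowed. The backtracking search is due to Feige et al. (1994). Stopping it at a near-tie appears in Karp & Kleinberg (2007) and Falahatgar et al. (2017), who also use sampled pivots. Random thresholds are standard in replicable learning (Impagliazzo et al., 2022). Bernoulli factories (Nacu & Peres, 2005; Huber, 2016) were used to make black-box reductions exact by Dughmi et al. (2017).

## 2. Problem Formulation

**Comparison model.** We name the items by their true ranks $1\succ\cdots\succ n$, which the scheme does not know. The scheme chooses pairs adaptively. Item $u$ beats item $v$ with probability $P_{uv}=1-P_{vu}$, independently each time. Put $d(u,v)=P_{uv}-\frac12$ and $d(v,v)=0$. The output is a permutation $\sigma$, where $\sigma(s)$ is the true rank of the item placed in position $s$.

**Sorted-by-Probabilities (SP) model.** We assume only weak stochastic transitivity:

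$$d(u,v)\ge0\quad\text{whenever } u\succ v. \tag{2}$$

This is the SP model of Mohajer et al., with exact ties allowed. Corollary 2 also assumes that, for $u\succ v\succ w$,

$$\max\{d(u,v),d(v,w)\}\le d(u,w)\le d(u,v)+d(v,w). \tag{3}$$

These are strong stochastic transitivity (SST) and the stochastic triangle inequality (STI). The Bradley–Terry–Luce model satisfies both.

**Reference model.** Here the true order is uniformly random and each comparison is correct with probability exactly $3/4$. Any other constant in $(1/2,1)$ can be simulated at constant cost, by voting and then adding noise.

**Near-ties.** Call two ranks *adjacent* if both lie in an interval $[u,v]$ with $d(u,v)<\varepsilon$, and let $\mathrm{dist}_\varepsilon$ be the resulting graph distance. The cut at $K$ is *$\varepsilon$-reliable* if $d(u,v)\ge\varepsilon$ for all $u\le K<v$. No adjacency crosses a reliable cut. Under (3), $|d|$ is a pseudometric and $|d(u,v)|\le\varepsilon\,\mathrm{dist}_\varepsilon(u,v)$.

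**Performance metric and goal.** A set of cuts divides the ranks into *tiers*. A *task* consists of a set of cuts and a set of acceptable outputs, where acceptability depends only on the tiers of $\sigma(1),\dots,\sigma(n)$. Top-$K$ partitioning uses the cut $K$, and top-$K$ sorting uses the cuts $1,\dots,K$. Coarse ranking, partitioning with a given number of mistakes, and reaching a given discounted gain on tier grades are also tasks.

Let $N(\delta)$ be the least expected number of comparisons that solves a task with error at most $\delta$ in the reference model. Let $S(\Delta,\delta)$ be the corresponding worst-case quantity over SP instances in which the task's cuts are $\sqrt\Delta$-reliable. Pairs within a tier are subject only to (2). Our goal is to compare $S$ with $N$.

## 3. Main Results

**Theorem 1.** *For every $\lambda\ge1$ there is a constant $C$ with the following property. Let $n\ge2$ and $\varepsilon\in(0,\frac12]$. Let $\mathcal A$ be any scheme that makes at most $T$ expected comparisons in the reference model, and let $\rho$ be its output there. Given $n,T,\varepsilon$ and black-box access to $\mathcal A$, a scheme $\mathcal B$ achieves the following on every SP instance.*

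1. *It makes at most $C(T+n)/\varepsilon^2$ comparisons in expectation.*
2. *Its output $\sigma$ can be coupled with $\rho$ so that, with probability at least $1-n^{-\lambda}$,*
$$\mathrm{dist}_\varepsilon(\sigma(s),\rho(s))\le6\quad\text{for all }s.$$

The proof is in Section 4. The theorem has a gap-based form and a PAC form.

**Corollary 1.** *For every task, every $\Delta\le1/16$ and every fixed $\lambda\ge1$,*

$$S(\Delta,\delta+n^{-\lambda})=O\left(\frac{N(\delta)+n}{\Delta}\right),\qquad S(\Delta,\delta)\ge\frac{N(\delta)}{4\sqrt\Delta}.$$

*Proof.* Take $\varepsilon=\sqrt\Delta$. Ranks at finite distance lie in the same tier, which gives the upper bound. For the lower bound, simulate uniform margin $\varepsilon$ by making a reference comparison with probability $4\varepsilon$ and tossing a fair coin otherwise. ∎

**Corollary 2.** *Under SST and STI, $O((T+n)/\varepsilon^2)$ expected comparisons give a coupling in which, with probability at least $1-n^{-\lambda}$,*

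$$\rho(s)<\rho(s')\ \Longrightarrow\ P_{\sigma(s)\sigma(s')}\ge\tfrac12-\varepsilon\quad\text{for all }s,s'.$$

*Proof.* Apply Theorem 1 with $\varepsilon/12$. Suppose $\rho(s)<\rho(s')$ but $\sigma(s)>\sigma(s')$. The interval spanned by $\rho(s),\sigma(s)$ then meets the one spanned by $\rho(s'),\sigma(s')$. Each has $|d|$-diameter at most $\varepsilon/2$. ∎

**Remark 1.** The bounds concern expected cost, and $\mathcal B$ takes the gap or tolerance as input. The reduction is sequential and its constants are very large. We prove the dependence $1/\Delta$ necessary for top-$K$ ranking. For arbitrary tasks our lower bound has only $1/\sqrt\Delta$.

### 3.1. Top-K Sorting and Partitioning

Reliability of the relevant cuts means $\Delta_K\ge\Delta$, where

$$\Delta_K=\begin{cases}\min_{u\le K,\ v>u}d(u,v)^2,&\text{sorting;}\\ \min_{u\le K<v}d(u,v)^2,&\text{partitioning.}\end{cases}$$

The first is the sorting gap of Mohajer et al. The second equals their partitioning gap under SST.

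**Corollary 3.** *Let $\delta\le1/4$ and $\Delta\le1/16$. For top-$K$ sorting, and for top-$K$ partitioning with $K\le n/2$,*

$$S(\Delta,\delta)=\Theta\left(n\log(K/\delta)/\Delta\right).$$

*Proof of the upper bound.* In the reference model, $m$ items can be sorted with error $\eta$ using $O(m\log(m/\eta))$ comparisons (Feige et al., 1994). Form groups of at most $K$ items. In round $r$, merge the groups in pairs, sort each union with error $2^{-r-1}\delta/K$, and keep its first $K$ items. (If $K=n$, sort once.) At most $K$ unions per round contain a top-$K$ item, so the error is at most $\delta/2$. The cost is $O(n\log(K/\delta))$.

For $\delta\ge1/n$, apply Corollary 1 with $\lambda=2$. For smaller $\delta$, sort all items as in Section 4.6. ∎

The lower bound is in Section 5.

**Penalty due to noisy measurements.** At error $1/\mathrm{polylog}(n)$, the penalty factor of Mohajer et al. is therefore necessary when $K=O(n/\log n)$. For sorting with $K=\Theta(n)$, a factor $\log n$ can be removed in expected cost.

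### 3.2. Comparison to Related Work

Through Corollary 2, the same elementary scheme recovers the PAC bounds in Table 1. For Bernoulli bandit arms, compare two arms by pulling each once and breaking ties at random. Then $d$ is half the difference of the means, and (3) holds.

| PAC task | Bound | First proved by |
|---|---|---|
| Maximum, SST and STI | $O(n\log(1/\delta)/\varepsilon^2)$ | Falahatgar et al. (2017) |
| Top $K$, SST and STI | $O(n\log(K/\delta)/\varepsilon^2)$ | Ren et al. (2020) |
| Best arm | $O(n\log(1/\delta)/\varepsilon^2)$ | Even-Dar et al. (2006) |
| Best $K$ arms | $O(n\log(K/\delta)/\varepsilon^2)$ | Kalyanakrishnan & Stone (2010) |

*Table 1.* Known bounds that follow, in expected cost, from one uniform-noise scheme.

Those analyses divide the tolerance among the rounds of a particular elimination algorithm. Theorem 1 assumes no structure in the algorithm or its objective. Instance-dependent results (Ren et al., 2020; Goldberger & Rudi, 2026; Saad et al., 2026) are complementary, since they exploit unequal gaps for specific tasks.

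One might hope to obtain (1) from a better repetition rule. A *pairwise converter* tosses one coin with heads probability $\frac12+\mu$, where $|\mu|\le\varepsilon\le\frac14$, and emits signs on request. The signs must be distributed as independent reference answers about a hidden random sign $b$. We require $\Pr(b=+)\ge\frac12$ at $\mu=\varepsilon$ and $\Pr(b=+)\le\beta$ at $\mu=-\varepsilon$. The converter has *overhead* $\kappa$ if, for every $\mu$ and every adaptive reader making $\tau$ requests, it uses at most $\kappa\,\mathbb E\tau$ tosses in expectation.

**Theorem 2.** *As $\beta\to0$, every pairwise converter has overhead $\Omega\big((\log^*(1/\beta))^2/\varepsilon^2\big)$.*

The obstacle is a reader who finds a rare, borderline decision and queries it repeatedly. Our reduction hides such decisions among many typical ones.

## 4. Proposed Ranking Algorithm

Put $h=\varepsilon/10$ and measure cost in *units* of $h^{-2}$ comparisons. By Hoeffding's inequality, estimating $d(u,v)$ within $xh$ with failure probability $\alpha$ costs $O(x^{-2}\log(1/\alpha))$ units, for $x\le1$ and $\alpha\le\frac12$. Logarithms are binary, and constants depend only on $\lambda$. We take $n$ large until the end of Section 4.6.

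### 4.1. Three Subroutines

We use Theorem 1 of Huber (2016). For known $c>1$ and $\xi>0$, a coin of unknown probability $y\le(1-\xi)/c$ yields a coin of probability exactly $cy$, using at most $9.5c/\xi$ expected tosses.

**Lemma 1 (exact noise).** *From i.i.d. signs that equal an unknown $b$ with an unknown probability at least $11/12$, one can produce a sign that equals $b$ with probability exactly $3/4$. This uses at least one draw, and $O(1)$ draws in expectation.*

*Proof.* Let $\mu$ be the mean of a draw, and let $x=1-\mu^2\le11/36$. Two draws differ with probability $x/2$, so Huber's theorem supplies coins of probability $2x$. Choose $k\ge0$ with probability $\binom{2k}{k}8^{-k}/\sqrt2$, and toss $k$ such coins. Make one more draw. Use it if all $k$ coins show heads, and use a fair sign otherwise. The mean is

$$\frac{\mu}{\sqrt2}\sum_k\binom{2k}{k}\Big(\frac x4\Big)^k=\frac{\mu}{\sqrt{2(1-x)}}=\frac b{\sqrt2}.$$

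Keep the result with probability $1/\sqrt2$, and otherwise replace it by a fair sign. ∎

Fix an item $v$ and a truly sorted list of $k$ *pivots*. Pad the list with dummies $\top,\bot$, where $d(\top,v)=d(v,\bot)=\frac12$. A *candidate* for $v$ is one of the following:

- a *gap* $(p,q)$ between consecutive entries, with *margin* $\min\{d(p,v),d(v,q)\}$;
- a *tie* with a real pivot $p$, with margin $10h-|d(p,v)|$.

A candidate is *sound* if its margin is at least $3h$. A positive margin means that $v$ lies in the gap, or that $|d(p,v)|<\varepsilon$.

**Lemma 2 (`LOCATE`).** *For $\eta\le\frac12$, one can return a candidate that is sound with probability at least $1-\eta$. Conditionally on the candidate returned, the expected cost is $O(\log(k+2)+\log(1/\eta))$.*

*Proof.* Build a balanced binary tree of height $z$ on the gaps, and walk from its root for $10(z+1)$ steps. Each step estimates $d(p,v)$ for the two end pivots of the current node and for its middle pivot, if any. With probability at least $0.99$ the step is *clean*, meaning that all its estimates are within $h$. Then:

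- If some estimate lies in $(-5h,5h)$, record that tie and stay.
- Otherwise, if the estimates put $v$ outside the node, move to the parent.
- Otherwise move to the indicated child, or, at a leaf, record the gap and stay.

Every clean move approaches the gap containing $v$, or the gap just below $v$ if $v$ is a pivot. The number of clean moves is thus at most $z$ plus the number of unclean steps. So a uniformly random step is clean and records a candidate with probability at least $0.88$. Such a candidate has margin at least $4h$.

An *attempt* runs the walk and picks a random step. If that step recorded a candidate, estimate its margin within $h/2$ with failure probability $\eta/2$, and accept if the estimate is at least $3.5h$. An attempt accepts with probability at least $\frac12$, and accepts an unsound candidate with probability at most $\eta/2$.

Repeat until acceptance. Each attempt obeys the stated cost bound. The number of attempts has mean at most two and is independent of the accepted candidate. ∎

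To a candidate of margin $m$ we attach a random *threshold* that is steered away from $m$. Start with $I_0=[h,2h]$. Given $I_k$, estimate $m$ within $|I_k|/12$ with failure probability $3^{-5}$. Let $I_{k+1}$ be the lower third of $I_k$ if the estimate is at least its midpoint, and the upper third otherwise. The threshold $\theta$ is the common point of these intervals, which are generated only as needed.

Call the candidate *valid* if $m>\theta$, and give it *weight* $w=\max\{1,h/|m-\theta|\}$. A sound candidate is valid and has weight one. A valid candidate has margin above $h$.

**Lemma 3 (validity test).** *Uniformly in $m$, $\mathbb Ew^4=O(1)$. For fixed intervals $I_k$ and $\alpha\le\frac12$, a test with fresh comparisons has probability at least $1-\alpha$ of deciding validity correctly within $O(w^3\log(1/\alpha))$ units.*

*Proof.* If the estimate made at $I_i$ is accurate, then $|m-\theta|\ge|I_i|/12$. Hence $\Pr(w>12\cdot3^k)\le3^{-5(k+1)}$, which gives the moment bound.

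For $k=0,1,\dots$, the test estimates $m$ within $|I_k|$ with failure probability $\alpha2^{-k-1}$. It stops when the estimate is more than $|I_k|$ away from $I_k$, and reports the side. If all estimates are accurate, it is correct and stops once $3|I_k|<|m-\theta|$. Stage $k$ costs $O(9^k(k+\log(1/\alpha)))$, including the generation of $I_k$, which we charge every time. ∎

### 4.2. Pivots and Buckets

Let $t_j=2^j$ and $\eta_j=2^{-200t_j}$. Let $J$ be the largest integer with $t_J\le(\log n)/100$. Then $\eta_J<1/n$ and $t_{J+1}=\Theta(\log n)$.

**Pivots.** Sample $\lceil n^{1/3}\rceil$ items independently and uniformly. Estimate $d$ on all their pairs within $h/3$, with total failure probability $n^{-\lambda-2}$. Write $p\sqsupset q$ if the estimate exceeds $h/2$. When the estimates are accurate, $d(p,q)>h$ implies $p\sqsupset q$, which implies $p\succ q$.

We choose lists $\emptyset=L_0\subseteq L_1\subseteq\cdots\subseteq L_J$ with $|L_j|\le2^{4t_j+1}$ and with consecutive entries related by $\sqsupset$. For each gap $(p,q)$ of $L_j$, we require that at most a fraction $2^{-t_j}$ of the sample satisfies $p\sqsupset v\sqsupset q$.

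To see that these lists exist, draw $m=2^{4t_j}$ sample entries at random. Insert them into gaps of $L_{j-1}$, respecting $\sqsupset$, until none fits. A gap violating the requirement must have been missed by all the other draws. This has probability at most $(2m+2)^2\exp(-(m-2)2^{-t_j})<1$. Finding the lists needs no further comparisons.

Hoeffding's inequality, with a union bound over all pairs of items and dummies, transfers the requirement to the population:

**(P1)** Each gap of $L_j$ has margin above $h$ for at most $2\cdot2^{-t_j}n$ items.

**Sites and cells.** Each $p\in L_j$ has two *buckets of level $j$*, one just above it and one just below. Buckets of lower level sit closer to $p$. There are at most $2^{5t_j}$ buckets of level $j$. All the buckets, together with the gaps of $L_J$, form a linearly ordered set of *sites*.

The *cells of level $j$* partition the sites into intervals. Each bucket of level at most $j$ is a cell. The remaining sites inside each gap of $L_j$ form a *gap cell*. These partitions refine one another as $j$ grows.

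**Runs.** Each bucket will be declared *open* or *closed*, and all buckets of level $J$ are open. A *run* for item $v$ starts with a current gap at some level and makes one *step* at each later level. The *root* is the gap $(\top,\bot)$ at level zero.

The step at level $j$ calls `LOCATE`, with error $\eta_j$, on the pivots of $L_j$ in the current gap $g$, including the real endpoints of $g$. There are three outcomes.

- A gap outside $g$ ends the run.
- A gap inside $g$ is a *claim*, and becomes the current gap.
- A tie with $p$ *proposes* the level-$j$ bucket below $p$, or above $p$ if $p$ is the lower endpoint of $g$. If that bucket is open, this is a claim. Otherwise the step is a *pass*, and $g$ is kept.

Claims on buckets and claims at level $J$ are *terminal* and end the run. Every claim receives its own threshold, but the run never consults thresholds.

**Opening buckets.** For $j=1,\dots,J-1$ in turn, perform $\lceil n^{1/3}\rceil$ independent runs from the root through level $j$, on uniformly random items. Open the level-$j$ buckets proposed in at least a fraction $2\cdot2^{-6t_j}$ of them. Since $2^{-6t_j}\ge n^{-0.06}$, Hoeffding's inequality gives:

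**(P2)** A run from the root on a random item proposes each open bucket of level $j<J$ with probability at least $2^{-6t_j}$. It passes at level $j$ with probability at most $2^{5t_j}\cdot3\cdot2^{-6t_j}=3\cdot2^{-t_j}$.

Except with probability $n^{-\lambda-1}$, the lists are truly sorted and (P1) and (P2) hold. With sorted lists, this preprocessing has expected cost $O(n)$. We fix a successful outcome until Section 4.6.

### 4.3. The Site of an Item

Regard the root as a valid claim of weight one. For each item, fix an infinite supply of independent runs from the root and, recursively, from each nonterminal claim. Their steps are generated on demand and stored.

The *trail* of $v$ begins with a run from the root. If a run does not end in a valid terminal claim, the trail takes the next unused run from that run's last valid claim, counting its starting claim. Let $X_v$ be the site of the valid terminal claim eventually reached. It lies in the cell of every valid claim on the trail. Trails of different items are independent.

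Let $\mathcal P_j$ be the following ordered partition of the items. Items whose sites share a level-$j$ gap cell form a class. Items in buckets of level at most $j$ are singletons, ordered within each bucket by independent random *bucket keys*.

An *excursion* from a valid nonterminal claim continues to the next valid claim, in which case it *succeeds*, or to the end of the run. Deleting all failed excursions from the trail leaves its *spine*. We need four quantities.

- $F_v$ sums, over failed excursions, the weight of the starting claim and the weights of the claims made.
- $G_{v,j}$ is the total weight of unsound spine claims of level at least $j$.
- $H_v$ is the weight of the last spine claim if it is unsound and has level below $J$. Otherwise $H_v=0$.
- $M_v$ sums $t_{j+1}$ over the passes and unsound outcomes on the trail, where $j$ is the level of each.

**Lemma 4.** *Trails are finite almost surely, and:*

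1. *$\mathbb E[F_v^4\mid X_v]=O(1)$.*
2. *$\mathbb EG_{v,j}^4=O(\eta_j)$, and $\mathbb E[H_v^4;\,X_v\text{ is a level-}j\text{ bucket}]=O(\eta_j)$.*
3. *$\sum_v\mathbb EM_v=O(n)$.*
4. *Except with probability $n^{-\lambda-1}$, the vector $X=(X_v)$ is* balanced*: each open bucket of level $j<J$ has at least $2^{-6t_j}n/4$ items, and each class of each $\mathcal P_j$ has at most $16\cdot2^{-t_j}n$ items.*

*Proof.* Consider an excursion from a valid claim $c$ of level $j$. The item truly lies in that gap. If the first outcome other than a pass is sound, it is therefore a valid claim. Level $J$ has no passes. So the failure probability satisfies $\phi_c\le\sum_{i>j}\eta_i\le2\eta_{j+1}$, and trails are finite.

The *history* of a trail step is the path from the root through that step, with earlier failed excursions deleted. Once $c$ is reached, the expected number of excursions from it is $(1-\phi_c)^{-1}$. Along any history, the product of these factors lies in $[1,2]$. This gives a comparison that we use throughout:

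> (∗) The expected number of trail steps whose history lies in a given set is between one and two times the corresponding number for a single run from the root.

Histories here include thresholds. In particular, (∗) applies to the law of the spine.

In a single run, the level-$j$ outcome is unsound with probability at most $\eta_j$. Given the outcomes, each weight has bounded fourth moment. Part 2 follows from (∗) and Minkowski's inequality. Part 3 follows from (∗) and (P2), because $\sum_jt_{j+1}(2\eta_j+6\cdot2^{-t_j})=O(1)$.

For part 1, condition on the spine, and let $c$ be a valid nonterminal claim on it at level $j$. The number $k$ of failed excursions at $c$ is geometric, with $\mathbb Ek^4=O(\phi_c)$. They are independent excursions conditioned to fail. Let $Z$ be the total weight of the claims made in one excursion. All claims in a failed excursion are unsound, so $\mathbb E[Z^4;\text{failure}]=O(\eta_{j+1})$. The contribution of $c$ to $F_v$ thus has conditional fourth moment at most

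$$\mathbb Ek^4\cdot\mathbb E[(w_c+Z)^4\mid\text{failure}]=O(\eta_{j+1}w_c^4).$$

In a single run, the threshold of a nonterminal claim has no effect on whether the run ends validly at a given site $x$. Using both sides of (∗), we get

$$\mathbb E[w_c^4;X_v=x]=O(\Pr(X_v=x)),$$

where $w_c=0$ if the spine has no such claim at level $j$. Minkowski's inequality over $j$ proves part 1.

For part 4, take a random item. By (∗) and (P2), it ends in a given open bucket of level $j<J$ with probability at least $2^{-6t_j}-\eta_j$. If it ends in a given level-$j$ gap cell, its spine step at level $j$ is a sound claim on that gap, an unsound claim, or a pass. By (P1), (P2) and (∗), this has probability at most $9\cdot2^{-t_j}$. Apply Hoeffding's inequality to the independent trails. ∎

### 4.4. Noisy Access to the Partitions

The procedure `CELL`$(v,j)$ finds the level-$j$ cell of $X_v$. It reads the current run forward and tests only those claims that are terminal or have level at least $j$. The first valid one determines the answer. If there is none, it tests the remaining claims backward to find the last valid one, and moves to the next run of the trail.

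Suppose its tests are correct. In a run that it leaves, it tests only a failed excursion and possibly that excursion's starting claim. In its last run it tests only spine claims, all unsound except possibly the final one. The total weight tested is therefore at most

$$W_{v,j}=1+F_v+G_{v,j}+H_v. \tag{4}$$

Earlier spine claims are not rechecked, which avoids a factor $j$.

Give a level-$i$ step the *price* $t_i$. A trail has at most $1+F_v$ runs, and `CELL`$(v,j)$ reads a step above level $j$ only after a pass or an invalid claim. So the distinct steps read by correct executions at levels up to $j$ have total price at most

$$2t_j(1+F_v)+M_v. \tag{5}$$

**Queries.** Draw a uniformly random bijection $f$ from $n$ *labels* to the items. A *query* $(a,b,k)$, with $1\le k\le J$, asks whether the class of $f(a)$ in $\mathcal P_k$ is above that of $f(b)$. If this is the $q$-th query involving an item, we evaluate that item at level

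$$j=\min\{J,\max\{k,\lceil\log q\rceil\}\}. \tag{6}$$

A *call* tries to run `CELL` on both items in rounds $r=1,2,\dots$, until some round finishes. Round $r$ starts afresh with a budget of $2^r$ units, and uses tests with $\alpha=8^{-r}/4$. Each test is charged its cost, and at least one unit. A step is charged its price unless it was stored before the query began.

The probability that some test in round $r$ violates Lemma 3's guarantee is at most $4^{-r}/4$. A call is therefore correct with probability at least $11/12$. Given the runs, thresholds, keys, $f$ and the past, the calls for one query are i.i.d. We apply Lemma 1 to them. Given the runs, thresholds, keys and $f$, *the replies to all queries are then independent, and each is correct with probability exactly $3/4$.*

A *site request* asks for $X_{f(a)}$ and the item's bucket key. We serve it by a majority of $O(\log n)$ calls at level $J$, each counted as a query. There will be at most one request per label, and all are correct except with probability $n^{-\lambda-1}$. We analyze the process in which they return the truth at the same cost.

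A *client* is any procedure that sees only these replies. Let $k_a$ be the highest level at which it queries label $a$, with $k_a=0$ if it never does.

**Lemma 5.** *Suppose that $\mathbb E[\text{number of queries}+\sum_at_{k_a}\mid X]\le Q$ for every balanced $X$. Then $\mathbb E[\text{cost};\,X\text{ balanced}]=O(Q+n)$.*

*Proof.* No decision depends on the number of attempts made by `LOCATE`. By Lemma 2, we may therefore count prices in place of the actual costs of steps.

Consider one query. Let $W$ be the sum of (4) over its items. Let $y$ be the price of the unstored steps that correct executions would read. A round with no violating test finishes if $2^r\ge O(rW^3)+y$, which holds once $2^r$ exceeds a constant multiple of $W^4+y$. Each such round fails to finish with probability at most $4^{-r}$. By Lemma 1 and Wald's identity, the query has expected cost $O(W^4+y)$.

With probability at least $11/12$, the first call stores all the steps counted in $y$. Hence the expected sum of $y$ over all queries is at most $12/11$ times the expected sum of (5) over the queried items, each at its highest level $j$. By (6), that level has $t_j\le t_{k_a}+2q_v$, where $v=f(a)$ and $q_v$ is the number of queries involving $v$.

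The law of the replies depends on the trails only through $X$. Given $X$, the keys, $f$ and the entire query sequence, the trail of $v$ therefore still has its law given $X_v$. Parts 1 and 3 of Lemma 4 now bound the expected sum of $y$ by $O(Q+n)$.

By (6), an item is evaluated at a level $j<J$ in at most $t_j$ queries. The sum of $W^4$ is thus at most a constant times

$$\sum_vq_v(1+F_v^4)+\sum_v\sum_{j<J}t_jG_{v,j}^4+\sum_vq_vG_{v,J}^4+\sum_vq_vH_v^4.$$

On the balanced event, the first three terms have expectations $O(Q)$, $O(n)$ and $O(Qn\eta_J)=O(Q)$.

For the last term, exchanging the labels and keys of two items in one bucket leaves the client's view unchanged. An item in an open level-$j$ bucket with $j<J$ therefore has

$$\mathbb E[q_v\mid X]\le\frac{2Q}{\text{bucket size}}\le\frac{8Q\,2^{6t_j}}n.$$

By part 2 of Lemma 4, the last term has expectation $O(Q\sum_j2^{6t_j}\eta_j)=O(Q)$. ∎

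This last step is the reason that only popular buckets are opened.

### 4.5. Simulating the Given Scheme

Order the labels by the $\mathcal P_J$-classes of their items, and break ties within a class by independent random keys $U_a$. Call this the *virtual order*, and let $R(a)$ be the rank of label $a$ in it. By symmetry, $R$ is a uniform permutation given $X$.

Each label has a level $\ell_a\in\{1,\dots,J+1\}$, initially one. When it first reaches $J+1$, the label becomes *deep* and we make its site request. The virtual order of two deep labels is then known. We compare their keys $U$ only if they share a class.

---
**Algorithm 1** `COMPARE`$(a,b)$

For $r=1,2,\dots$:

1. Set $m=\min\{\ell_a,\ell_b\}$. If $m=J+1$, return the virtual order of $a$ and $b$.
2. By majority votes over $O(r)$ queries, decide with error at most $4^{-r-1}$ whether the class of $a$ in $\mathcal P_m$ is above, below or equal to that of $b$. In the first two cases, return that answer.
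3. If $m\le r$, increase by one each of $\ell_a,\ell_b$ that equals $m$.
---

`COMPARE` errs with probability at most $1/12$. To answer a comparison made by $\mathcal A$, apply Lemma 1 to executions of `COMPARE` that all start from the same levels. Afterwards, give each label the highest level it reached in any of them. Then *$\mathcal A$ sees exactly the reference model with order $R$.*

Let $\ell(a,b)$ be the least $k\ge1$ such that $\mathcal P_k$ separates $a$ from $b$, or $J+1$ if there is none. Let $\Lambda_a$ be the largest $\ell(a,b)$ over the labels $b$ that $\mathcal A$ compares with $a$, or one if there are none.

**Lemma 6.** *For balanced $X$, $\mathbb E[\sum_at_{\Lambda_a}\mid X]=O(T+n)$.*

*Proof.* Given $X$, each $\mathcal P_j$ corresponds to a fixed partition of the virtual ranks into intervals. Put $j_a=\Lambda_a-1$. If $j_a\ge1$, let $a$ point to a compared label in its own class of $\mathcal P_{j_a}$. Delete a pointer of lowest level from each cycle. The set $V$ of labels that keep a pointer carries at least half of $\sum_{a:j_a\ge1}t_{j_a}$.

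Given the internal randomness of $\mathcal A$, encode $R$ as follows.

1. Write the answers that $\mathcal A$ received.
2. Mark $V$, using one bit per label.
3. For each $a\in V$, write in unary both $j_a$ and the index of its pointer among the comparisons involving $a$. The indices take at most $2T$ expected bits.
4. Write the ranks, with each pointer's target before its source. A label outside $V$ needs at most $\log n+1$ bits. By balance, a label in $V$ needs at most $\log n-t_{j_a}+5$ bits.

The code is prefix-free and determines $R$, so its expected length is at least $\log n!\ge n\log n-2n$. Hence

$$\mathbb E\sum_{a\in V}(t_{j_a}-j_a)\le3T+O(n).$$

Finally, $t_j-j\ge t_j/2$ and $t_{\Lambda_a}=2t_{j_a}$. ∎

**Lemma 7.** *This client satisfies the hypothesis of Lemma 5 with $Q=O(T+n)$. For balanced $X$, the final set $D$ of deep labels has $\mathbb E[|D|\mid X]=O((T+n)/\log n)$.*

*Proof.* Condition on a balanced $X$, and put $\Phi=\sum_at_{\ell_a}$. A raise beyond $\ell(a,b)$ requires an erroneous vote. In iteration $r$, this has probability at most $4^{-r-1}$ and adds at most $2^{r+1}$ to $\Phi$. Such raises contribute $O(1)$ in expectation per execution. By Lemma 6, the final $\Phi$ has expectation $O(T+n)$.

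If initially $m\ge\ell(a,b)$, an execution stops at its first correct vote, or sooner, and makes $O(1)$ expected queries. Otherwise, note that iteration $r$ always begins with $m\ge\min\{r,J+1\}$. From iteration $\ell(a,b)$ onward, the execution therefore continues only after an error. It makes $O(\ell(a,b)^2)=O(t_{\ell(a,b)})$ expected queries. In this second case, with probability at least $11/12$, the first execution increases $\Phi$ by at least $t_{\ell(a,b)}/2$.

The expected number of queries is thus $O(T+\mathbb E\Phi)$. Also $|D|t_{J+1}\le\Phi$, which bounds both $|D|$ and the calls for site requests. Finally, $\sum_at_{k_a}\le\Phi$. ∎

### 4.6. The Output

Call an ordering of a set of items *anchored* if each item $v$ has an anchor $\bar v\in[n]$ with $|d(v,\bar v)|<\varepsilon$, and the anchors are nondecreasing along the ordering.

**Lemma 8.** *The $k$-th item of an anchored ordering is within $\mathrm{dist}_\varepsilon$-distance two of the truly $k$-th item of the set.*

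*Proof.* Call these items $v$ and $x$, and assume by symmetry that $x<v$. Some $u\le x$ is placed after $v$, so $\bar u\ge\bar v$. The interval spanned by $u,\bar u$ then meets the one spanned by $v,\bar v$, and their union contains $[u,v]$. Any two ranks in one of these intervals are adjacent. ∎

The procedure `SORT` inserts items one at a time into a list of representatives, using `LOCATE`. An item that receives a gap becomes a representative there. An item that receives a tie joins that representative's block. As long as the outcomes are sound, the representatives are truly sorted and the order of the blocks is anchored. For $m$ items and failure probability $\beta$, the expected cost up to the first unsound outcome is $O(m\log(m/\beta))$.

---
**Algorithm 2** The scheme $\mathcal B$

1. Build the pivots and buckets, and draw $f$.
2. Run $\mathcal A$ on the labels as in Section 4.5.
3. Apply `SORT` to $f(D)$ with $\beta=n^{-\lambda-1}$. Give its $k$-th item to the $k$-th deep label in the virtual order. Every other label $a$ keeps $f(a)$.
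4. Return the output of $\mathcal A$, with each label replaced by its item.
---

**Proof of Theorem 1.** *The coupling.* Let $\pi$ order the items by their $\mathcal P_J$-classes, and by true rank within each class. Anchor an item in a bucket to that bucket's pivot, and every other item to itself. Since final claims are valid, $\pi$ is anchored.

Define a ranking $R'$ of the labels. For $a\notin D$, let $R'(a)$ be the position of $f(a)$ in $\pi$. Distribute the positions of $f(D)$ among the deep labels according to their virtual order.

Condition on $X$, the bucket keys and the class of every label. Within classes, $f$ is then uniform and independent of the keys $U$ and of the client's interaction. Condition also on that interaction and on the virtual order of $D$. Both $R$ and $R'$ are now uniform over the rankings that respect the classes and this order of $D$:

- For $R$, the likelihood of the interaction depends on $U$ only through the order of deep labels within classes.
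- For $R'$, each such ranking arises from equally many bijections $f$.

Hence the output of $\mathcal A$, with ranks read from $R'$, has exactly the reference law. We take it as $\rho$.

If $a\notin D$, its item has position $R'(a)$ in $\pi$. By Lemma 8, this item is within distance two of the rank $R'(a)$.

If $a$ is the $k$-th deep label, the item at position $R'(a)$ is the $k$-th item of $f(D)$ under $\pi$. Both it and the item assigned to $a$ are within distance two of the truly $k$-th item of $f(D)$. The assigned item is therefore within distance six of $R'(a)$.

*The cost.* Call the execution *good* if preprocessing succeeds, $X$ is balanced, the site requests are correct, and `SORT` has only sound outcomes. This fails with probability at most $4n^{-\lambda-1}\le n^{-\lambda}/2$. (If preprocessing fails, draw $\rho$ independently.) Lemmas 5 and 7 give

$$\mathbb E[\text{cost};\text{good}]\le C_0(T+n),$$

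including the $O(|D|\log n)$ units for `SORT`.

Stop with an arbitrary output if the cost reaches $2n^\lambda C_0(T+n)$. By Markov's inequality, the probability of stopping a good execution is at most $n^{-\lambda}/2$. The total expected cost is now at most $2C_0(T+n)$ units.

Finally, for bounded $n$, apply `SORT` to all items and run $\mathcal A$ on that order with random labels and artificial noise. Truncate in the same way. ∎

The same truncation makes `SORT` return an anchored order of all items with error $\delta$ and expected cost $O(n\log(n/\delta))$ units. This covers $\delta<1/n$ in Corollary 3 and Table 1.

## 5. Lower Bounds

Both proofs use the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1). Suppose an event of a stopped experiment has probabilities $p$ and $q$ under two models. Then the binary divergence $\mathrm{kl}(p,q)$ is at most the expected sum, under the first model, of the divergences of the samples taken.

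### 5.1. Top-K Ranking

This is a standard argument; compare Feige et al. (1994) and Ren et al. (2020). Let $K\le n/2$, and give every pair margin $\sqrt\Delta$. Choose a uniform order $\pi$, a uniform rank $r>K$ and a uniform rank $a\le K$. Form $\pi'$ by moving the item of rank $r$ to rank $a$.

Under $\pi$, the scheme returns the top-$K$ set of $\pi$ with probability at least $1-\delta$. That set consists of the first $K+1$ items of $\pi'$ without the one at rank $a$. Since $a$ is independent of $\pi'$, the scheme returns it under $\pi'$ with probability at most $\delta/K$.

The two models differ only on pairs containing the moved item. On average it takes part in at most $2S/(n-K)$ comparisons, each of divergence $O(\Delta)$. Hence

$$S\Delta/n=\Omega(\mathrm{kl}(1-\delta,\delta/K))=\Omega(\log(K/\delta)).$$

Top-$K$ sorting also solves partitioning at $\min\{K,\lfloor n/2\rfloor\}$. This completes the proof of Corollary 3. ∎

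### 5.2. Pairwise Converters

Let $\varphi(\mu)=\Pr(b=+)$, and assume $\kappa<\infty$. By change of measure, the probability that the first $k$ signs have a positive majority is continuous in $\mu$. It converges uniformly to $\varphi$, so $\varphi$ is continuous.

Put $a_1=10$ and $a_{k+1}=3^{a_k}$. Let $L=\Theta(\log^*(1/\beta))$ be the last index with $a_L\le1/\beta$. Choose $\mu_1>\cdots>\mu_L$ in $[-\varepsilon,\varepsilon]$ with $\varphi(\mu_k)=1/a_k$.

Reader $k$ requests signs until their sum hits $-1$ or $a_k$.

- Given $b=+$, it hits $a_k$ with probability at least $2/3$ and makes at most $2a_k$ expected requests.
- Given $b=-$, it hits $a_k$ with probability at most $3^{-a_k}$ and makes at most two expected requests.

At $\mu_k$, it thus makes at most four expected requests and hits $a_k$ with probability $p\ge2/(3a_k)$. At $\mu_{k+1}$, it hits $a_k$ with probability $q\le2\cdot3^{-a_k}$. Therefore

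$$0.4\le p\ln(p/q)-p\le\mathrm{kl}(p,q)=O\big(\kappa(\mu_k-\mu_{k+1})^2\big).$$

The $L-1$ differences sum to at most $2\varepsilon$, so $\kappa=\Omega(L^2/\varepsilon^2)$. This proves Theorem 2. ∎
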